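# Subspace Estimation Below the $\sqrt{d_1d_2}$ Threshold: Fixed Rank, Generic Factors and I.I.D. Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many noisy entries of a wide $d_1\times d_2$ matrix of rank $r$ are needed to estimate its column space? For bounded entries and noise level $\sigma\ge1$, the worst-case answer is $\sigma^2\sqrt{d_1d_2}$ up to logarithms. We show that the generic answer can be far smaller, and we determine it.

Fix $r$. Suppose the right factors are drawn from an unknown bounded, centered law whose first $2r+1$ moments avoid an algebraic hypersurface. Suppose the left factors follow a density bounded below on a spherical shell. Under i.i.d. Gaussian noise, the sample complexity is
$$\min\{\sigma^2\sqrt{d_1d_2},\ \sigma^{2r+4}d_1\}\ \text{ in spectral norm},\qquad \min\{\sigma^2\sqrt{d_1d_2},\ \sigma^{4r+2}d_1\log d_1\}\ \text{ in }\ell_{2,\infty}\text{ norm}.$$
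These expressions are tight up to constants when the second term is the smaller, and up to logarithms otherwise. The second terms are attained without column labels and without knowing the factor or noise distributions. A linear-time spectral method attains the second $\ell_{2,\infty}$ term. We also treat arbitrary bounded, well-conditioned left factors in spectral norm. The constants depend on the rank and the factor laws and are not explicit.

**Keywords:** spectral method, missing data, unbalanced matrices, cumulants, minimax lower bounds

## 1 Introduction

Let $A^\star\in\mathbb R^{d_1\times d_2}$ have rank $r$, with $d_2\ge d_1$. We wish to estimate its column space from the observations
$$A_{ij}=A^\star_{ij}+N_{ij},\qquad (i,j)\in\Omega,$$
where $\Omega$ is a random set of about $n$ locations and the noise has size $\sigma\ge 1$.

For incoherent, well-conditioned matrices with entries of order one, Cai, Li, Chi, Poor and Chen [1] proved that $n\approx\sigma^2\sqrt{d_1d_2}$ entries suffice, up to logarithms. Their guarantee holds in both the spectral and the $\ell_{2,\infty}$ norm, and it comes with minimax lower bounds. The threshold has a simple meaning. Two observed entries in one column link their rows, and a typical row acquires its first link at $n\asymp\sqrt{d_1d_2}$.

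The lower bounds in [1] use Gaussian or random-sign right factors. They leave open whether a typical factor distribution is equally hard. We show that it is not.

**Motivating applications.**

- *PCA with missing data.* The columns are sample vectors. Below the threshold, most variables are never recorded together with any other variable.
- *Tensor completion.* An order-$q$ tensor unfolds into a $d\times d^{q-1}$ matrix. The threshold becomes $d^{q/2}$, the usual sample size for efficient algorithms [3, 9].

**Contributions.** Fix the rank, and let the right factors follow an unknown law that is bounded, centered and generic. Under i.i.d. Gaussian noise we obtain the following sample complexities.

| Left factors | Loss | Number of entries |
|---|---|---|
| density bounded below on a shell | spectral | $\min\{\sigma^2\sqrt{d_1d_2},\ \sigma^{2r+4}d_1\}$ |
| density bounded below on a shell | $\ell_{2,\infty}$ | $\min\{\sigma^2\sqrt{d_1d_2},\ \sigma^{4r+2}d_1\log d_1\}$ |
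| any bounded, well-conditioned; $r\ge2$ | spectral | $\min\{\sigma^2\sqrt{d_1d_2},\ \sigma^{4r+2}d_1+\sigma^2\sqrt{d_2}\}$ |

The first term of each minimum is attained, up to logarithms, in [1]. We attain the second terms and prove that each minimum is a lower bound. The lower bounds hold for every individual factor law, except the term $\sigma^2\sqrt{d_2}$, which uses a pair of generic laws.

Two features stand out. In the first two rows, the cost stops growing with $d_2$. Moreover, for $r\ge2$ and wide matrices, $\ell_{2,\infty}$ accuracy costs polynomially more in $\sigma$ than spectral accuracy. In the worst-case theory the two have the same cost up to logarithms.

The method rests on the fact that the cumulants of a row are polynomials in its factor. These polynomials are unknown, but the variety they trace out determines the noise cumulants and the linear structure of the factors.

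**Paper organization.** Section 2 sets up the model, Section 3 states the results, and Section 4 gives applications. Section 5 discusses earlier work. Section 6 proves the upper bounds, and Section 7 lists limitations. The remaining proofs are in the appendices.

## 2 Problem formulation

### 2.1 Models

**Low-rank matrix.** Fix $r\ge1$ and $\beta>1$, and set $K=2r+1$. Let $A^\star=XY^\top$, where the rows $x_i$ of $X$ and $y_j$ of $Y$ lie in the ball of radius $\beta$ in $\mathbb R^r$. Let $U^\star$ be an orthonormal basis of the column space of $X$.

In the *fixed design*, $Y$ is deterministic. In the *random design*, the $y_j$ are i.i.d. from a law $\nu$ with mean zero and identity covariance.

**Random sampling and random noise.** Each location belongs to $\Omega$ independently with probability $p$. We write $m=pd_2$ and $n=pd_1d_2$. The $N_{ij}$ are i.i.d. and centered, with an unknown law satisfying
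$$\mathbb E N_{ij}^{2K}\le(2K\sigma^2)^K,\qquad\sigma\ge1 .$$
This includes $\mathcal N(0,\sigma^2)$, and also zero noise. The mask, the noise and $Y$ are independent. Estimators may use $r,\beta,p,\sigma$ and the dimensions.

**Generic right factors.** Let $f_k(\xi)$ be the $k$-th cumulant of $\langle\xi,y\rangle$. Here $y\sim\nu$ in the random design, and $y$ is a uniformly chosen row of $Y$ in the fixed design. Then $f_k$ is a form of degree $k$ in $\xi=(\xi_1,\dots,\xi_r)$. A *tuple* is any list $f=(f_2,\dots,f_K)$ of real forms of these degrees.

**Definition 1.** A tuple is *separating* if

- (S1) no $r$ of its forms have a common zero in $\mathbb C^r\setminus\{0\}$;
- (S2) each $\xi_s$ is a rational function of $f_2,\dots,f_{r+2}$;
- (S3) $f$ is injective on $\mathbb C^r$.

Given integers $D$ and $\rho$, a tuple is *regular* if (S1) holds and

- (R1) for $e\in\{D,D+1\}$, the products of the $f_k$ of total degree $e$ span all forms of degree $e$;
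- (R2) the products of total degree at most $D$, including $1$, span a space of dimension $\rho$.

A law $\nu$ is called separating or regular if its tuple is. We give the variable $z_k$ *weight* $k$, and call a polynomial $Q(z)$ a *relation* if $Q(f)\equiv0$.

**Lemma 1 (genericity).** There are integers $D\ge K$ and $\rho$, depending only on $r$, with the following properties.

(a) Any $r+1$ forms of any tuple satisfy a nonzero relation of weight at most $D$.

(b) The regular tuples form an open set. There is a nonzero polynomial $\Delta$ in the coefficients of $f$ such that $f$ is separating and regular whenever $\Delta(f)\neq0$.

(c) Among tuples of the form $f_k=\sum_s\kappa_{ks}\xi_s^k$, all those outside a proper algebraic subset are separating.

We fix these $D$ and $\rho$ throughout. The moments of orders $1,\dots,K$ of laws on a ball fill a convex set with nonempty interior. They correspond to the mean and the tuple through a polynomial bijection. Hence the exceptional laws have their moments on an algebraic hypersurface.

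Both properties are invariant under invertible affine maps of $y$, so they survive standardization. Part (c) covers generic *independent* factors. For $r=1$, a law is separating exactly when its skewness is nonzero. Laws symmetric about their mean are never separating.

**Left factors.** Let $\mathcal S=\{x:\beta^{-1}\le\|x\|\le\beta\}$. Let $\mu$ be a law on $\mathcal S$ whose density is bounded below by a positive constant. We use three conditions.

- $X\in\mathcal X_\mu$ if its rows lie in $\mathcal S$ and their empirical law is within $1/\log d_1$ of $\mu$ in Wasserstein-1 distance. An i.i.d. sample from $\mu$ qualifies with probability $1-o(1)$.
- $X$ is *$\gamma$-spread* if its rows lie in $\mathcal S$ and $d_1^{-1}\sum_iq(x_i)^2\ge\gamma\|q\|^2$ for every polynomial $q$ of degree at most $2D+1$. Here $\|q\|$ is the Euclidean norm of the coefficients. For large $d_1$, every $X\in\mathcal X_\mu$ is $\gamma$-spread with $\gamma=\gamma(\mu)>0$.
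- $X\in\mathcal W_\gamma$ if $X^\top X\succeq\gamma d_1I$.

**Goal.** We seek an orthonormal $U\in\mathbb R^{d_1\times r}$ with small loss, measured by
$$\mathsf d_2(U,U^\star)=\min_{R\in\mathcal O(r)}\|UR-U^\star\|,\qquad \mathsf d_\infty(U,U^\star)=\sqrt{d_1}\min_{R\in\mathcal O(r)}\|UR-U^\star\|_{2,\infty}.$$
Both losses satisfy the triangle inequality, and $\mathsf d_2\le\mathsf d_\infty$.

### 2.2 Notation

The norm $\|\cdot\|_{2,\infty}$ is the largest row norm, $\|\cdot\|_\infty$ is the largest absolute entry, and $\odot$ is the entrywise product. For a polynomial $q$, we write $q(X)=(q(x_i))_i$. The relations of $f$ form a prime, weighted-homogeneous ideal $I_f$. Constants $C,c$, and those hidden in $O(\cdot)$, $\lesssim$ and $\asymp$, never depend on $d_1,d_2,p,\sigma$.

## 3 Main results

### 3.1 Algorithm: a spectral method on row cumulants

Given $t\in[1,m]$, let $\widehat M_{ik}$ be $m^{-1}$ times the sum of the observed values $A_{ij}^k$ in row $i$, each clipped to $[-\sigma^k\sqrt{m/t},\,\sigma^k\sqrt{m/t}]$. Convert the moments $\widehat M_{i1},\dots,\widehat M_{iK}$ to cumulants of orders $2,\dots,K$. From each cumulant subtract its median over the rows. Call the result $\hat z_i$.

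Cumulants add under convolution, so $\hat z_i\approx f(x_i)+\zeta$ for a common unknown shift $\zeta$. Let $\psi(z)$ list the monomials of weight at most $D$, and let $J(z)$ be the matrix with columns $k\,\partial\psi/\partial z_k$.

> **Algorithm 1.**
>
> 1. Compute the $\hat z_i$ with $t=11\log d_1$.
> 2. Let $\widehat\Pi$ project onto the orthogonal complement of the top $\rho$ eigenvectors of $\sum_i\psi(\hat z_i)\psi(\hat z_i)^\top$. Set
> $$\hat\zeta=\arg\min_b\sum_i\|\widehat\Pi J(\hat z_i)(\hat z_i-b)\|^2,\qquad w_i=\hat z_i-\hat\zeta .$$
> 3. For $e\in\{D,D+1\}$, form the matrix whose $i$-th row lists the monomials of weight $e$ in $w_i$. Let $\widehat P_e$ project onto its top $h_e=\binom{e+r-1}{r-1}$ left singular vectors.
> 4. Let $\widehat L$ be the diagonal part of $\widehat P_D$. Let $\widehat V$ hold the top $r$ eigenvectors of
> $$\widehat W=\widehat L^{-1/2}(\widehat P_D\odot\widehat P_{D+1})\widehat L^{-1/2}.$$
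> Output an orthonormal basis $U$ of the column space of $\widehat L^{-1/2}\widehat V$.

Step 2 finds $\zeta$ as the apex of a weighted cone. Step 3 recovers the spaces of forms of degrees $D$ and $D+1$, evaluated at the unknown $x_i$. Step 4 finds the vectors that multiply the first space into the second, and these are the linear forms.

The projectors and $\widehat W$ have rank $O_r(1)$ and can be kept in factored form. The cost is therefore $O_r(|\Omega|+d_1)$ arithmetic operations and four eigendecompositions of size $O_r(1)$.

### 3.2 Theoretical guarantees

**Theorem 1.** Fix $\gamma>0$ and a compact set $\mathcal F$ of regular tuples. There are $C,c>0$, depending on $r,\beta,\gamma,\mathcal F$, such that the following holds in either design. If $f\in\mathcal F$, $X$ is $\gamma$-spread, and
$$\delta:=\sigma^{2r+1}\sqrt{\frac{\log d_1}{pd_2}}\le c,$$
then Algorithm 1 achieves $\mathsf d_\infty(U,U^\star)\le C\delta$ with probability $1-O(d_1^{-10})$.

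The next theorem covers all separating laws and lowers the exponent for spectral loss. It uses minimum-distance estimators, defined in Section 6.3, which also ignore the column labels.

**Theorem 2.** Consider the random design with $\nu$ separating. There are two estimators, depending on neither $\mu$ nor $\nu$, with the following property. For every $\epsilon>0$ there is $C=C(\epsilon,r,\beta,\mu,\nu)$ such that, for $d_1\ge C$ and every $X\in\mathcal X_\mu$:

(a) if $n\ge C\sigma^{2r+4}d_1$, the first achieves $\mathsf d_2\le\epsilon$ with probability at least $1-\epsilon$;

(b) if $n\ge C\sigma^{4r+2}d_1\log d_1$, the second achieves $\mathsf d_\infty\le\epsilon$ with probability at least $1-\epsilon$.

If column labels are used, no distributional condition on $X$ is needed.

**Theorem 3.** Consider the random design with $\nu$ separating. There is an estimator, not depending on $\nu$, with the following property. For all $\epsilon,\gamma>0$ there is $C=C(\epsilon,\gamma,r,\beta,\nu)$ such that, if $d_1\ge C$, $X\in\mathcal W_\gamma$ and
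$$n\ge C\big(\sigma^{4r+2}d_1+\sigma^2\sqrt{d_2}\big),$$
then $\mathsf d_2\le\epsilon$ with probability at least $1-\epsilon$.

**Comparison with prior results.** In the random design, the matrices above have bounded incoherence and condition number and $\sigma_r(A^\star)\asymp\sqrt{d_1d_2}$, with probability $1-o(1)$. For Gaussian noise, [1, Theorem 1] then gives $\mathsf d_\infty\le\epsilon$ once $d_1\ge C$ and
$$n\ge C\sigma^2\sqrt{d_1d_2}\,\log^2d_2. \tag{1}$$
For bounded $\sigma$, Theorem 1 improves on (1) by a factor of at least order $\sqrt{d_2/d_1}$. If $n\asymp d_1\log d_1$ and $d_2/n^2\to\infty$, then with high probability no column contains two observations. The diagonal-deleted Gram matrix of [1] is then zero, while Theorem 1 still applies. On the other hand, [1] needs no genericity and allows a different noise law in every entry.

### 3.3 Minimax lower bounds

In this subsection the design is random and the noise is $\mathcal N(0,\sigma^2)$. Estimators see all the data, including the column labels.

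**Theorem 4.** Let $\nu$ be any law allowed in the random design. There is $c=c(r,\beta,\mu,\nu)>0$ with the following property. Let $d_1\ge1/c$, and take any estimator, even one that knows $\nu$. In each case below, some $X$ in the stated class makes the conclusion hold with probability at least $1/5$.

(a) Class $\mathcal X_\mu$: if $n\le c\min\{\sigma^2\sqrt{d_1d_2},\,\sigma^{2r+4}d_1\}$, then $\mathsf d_2\ge c$.

(b) Class $\mathcal X_\mu$: if $n\le c\min\{\sigma^2\sqrt{d_1d_2},\,\sigma^{4r+2}d_1\log d_1\}$, then $\mathsf d_\infty\ge c$.

(c) Class $\mathcal X_\mu$: for every $n$, $\mathsf d_\infty\ge c\min\{1,\sigma\sqrt{\log d_1/(pd_2)}\}$.

(d) Class $\mathcal W_\gamma$ with $\gamma\le\frac1{4r}$: if $n\le c\min\{\sigma^2\sqrt{d_1d_2},\,\sigma^{4r+2}d_1\}$, then $\mathsf d_2\ge c$.

**Theorem 5.** For each $r\ge2$ there are $\beta,\gamma,c>0$ and two separating laws with the following property. Let $d_1\ge1/c$ and $n\le c\sigma^2\sqrt{d_2}$. Then every estimator has $\mathsf d_2\ge c$ with probability at least $1/5$, for one of the two laws and some $X\in\mathcal W_\gamma$.

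Theorems 2–5 and (1) give the table in Section 1. By Theorem 4(c), Algorithm 1 also has the minimax $\ell_{2,\infty}$ rate over $\mathcal X_\mu$ when $\nu$ is regular, $\sigma$ is bounded and $\delta\le c$.

## 4 Consequences for concrete applications

### 4.1 Noisy tensor completion

Fix $q\ge3$. Let $T^\star=\sum_{s=1}^r X_{:,s}^{\otimes q}$, where $X\in\mathbb R^{d\times r}$ has i.i.d. rows from $\mu$. Each entry is observed independently with probability $p$, with noise as in Section 2.1. Put $n=pd^q$.

**Corollary 1.** For each value of the mean of $\mu$, including zero, there is a nonzero polynomial in the moments of orders $2,\dots,K$ with the following property. If it does not vanish at $\mu$, and $n\ge C\sigma^{4r+2}d\log d$, then Algorithm 1 applied to the mode-1 unfolding gives
$$\mathsf d_\infty(U,U^\star)\le C\sigma^{2r+1}\sqrt{d\log d/n}$$
with probability $1-o(1)$ as $d\to\infty$. Here $C=C(q,r,\beta,\mu)$.

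For $q=3$ and bounded $\sigma$, [1, Corollary 1] asks for $d^{3/2}\log^2d$ entries. The hard instances of [9] have random-sign factors and are not covered here.

### 4.2 Covariance estimation with missing data

In the random design, the columns of $A^\star$ are i.i.d. with covariance $XX^\top$. Let $u_i$ be the rows of the output of Algorithm 1. Set $S=U\widehat MU^\top$, where $\widehat M$ minimizes $\sum_i(w_{i2}-u_i^\top Mu_i)^2$ over symmetric $M$.

**Corollary 2.** In the random design, under the assumptions of Theorem 1, $\|S-XX^\top\|_\infty\le C\delta$ with probability $1-O(d_1^{-10})$.

For bounded $\sigma$, order $p^{-1}\log d_1$ sample vectors therefore suffice. The additional requirement of order $1/(d_1p^2)$ in [1, Corollary 2] disappears.

## 5 Further related work

The scale $\sqrt{d_1d_2}$ appears in bipartite block models [2], tensor unfolding [3] and long matrix completion [6]. HeteroPCA [4, 5] refines the treatment of the Gram diagonal. One-sided completion [7, 8] uses two or more entries per sample vector. All these methods rely on entries that share a column. Yu and Xi [10] complete tensors from $d^{1+\kappa}$ entries, given vectors correlated with the factors. We assume no such side information.

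The closest precedent for our identification argument is planar tomography with unknown angles. Basu and Bresler [11] and Lamberg and Ylinen [12] prove uniqueness there from the fact that projection moments are polynomials in the direction. We use the same fact in every dimension, with unknown lengths and an unknown noise law. Unlinked regression [13, 14] recovers one coefficient vector from a marginal law when the covariate law is available. Sturma et al. [15] align unpaired multivariate data sets using distinct, asymmetric independent sources.

Several of our tools are borrowed. The dimension count in Lemma 1 is of Whitney type, as in [19]. Dividing one space of forms by another using linear algebra appears in the work of Khuri-Makdisi [18]. Moment matching is a standard source of lower bounds under Gaussian noise [16, 17]. Lemma 8 adds a bound on the information carried by shared columns, which produces the minimum of two terms.

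## 6 Analysis

### 6.1 Key lemmas

Choose $C_0=C_0(r,\beta)$ to bound both the coefficients of $f$ and $\|f(x)\|_\infty$ for $\|x\|\le\beta$. *Working to order $k$* means keeping only the coordinates $2,\dots,k$ of $f$ and $\hat z_i$. The following lemmas are proved in Appendix B.

**Lemma 2 (row cumulants).** Work to order $k\le K$. Let $1\le t\le m$, and suppose $\eta=\sigma^k\sqrt{t/m}\le c$. One can define *good* rows so that each row is good with probability at least $1-2Ke^{-t}$, and the following holds. If more than half the rows are good, there is $\zeta$ with $\|\zeta\|_\infty\le C_0+1$ such that every good row obeys
$$\|\hat z_i-f(x_i)-\zeta\|\le C\eta\le1.$$

**Lemma 3 (unique apex).** Let $f$ satisfy (S1), and work to order $k\ge r+2$. Let $b$ be a vector such that $\sum_l l\,b_l\,\partial_lQ\in I_f$ for every $Q\in I_f$ of weight at most $D$. Then $b=0$.

**Lemma 4 (rigidity).** Let $f$ be separating, and work to order $k\ge r+2$. Let $g$ be any tuple and $b$ any vector. Suppose $f(x)\in b+g(\mathbb R^r)$ on a set of $x$ of positive Lebesgue measure. Then $b=0$ and $g=f\circ H$ for a real $r\times r$ matrix $H$.

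**Lemma 5 (stability).** Let $f$ be separating. For each $\epsilon>0$ there is $\eta>0$ such that the following holds for $d_1\ge1/\eta$ and $X\in\mathcal X_\mu$. Let $g$ have coefficients bounded by $C_0$, let $\|b\|_\infty\le2C_0+2$, and let $\|x_i'\|\le\beta$. Put $e_i=\min\{1,\|f(x_i)-b-g(x_i')\|\}$.

(a) Working to order $r+2$: if $d_1^{-1}\sum_ie_i\le\eta$, then $\|X-X'H^\top\|_{\rm F}\le\epsilon\sqrt{d_1}$ for some $H$.

(b) Working to order $K$: if $\max_ie_i\le\eta$, then $\|X-X'H^\top\|_{2,\infty}\le\epsilon$ for some $H$.

**Lemma 6 (spectral gap).** Let $X$ be $\gamma$-spread. Let $P_e$ project onto $\{q(X):q\text{ a form of degree }e\}$, let $L$ be the diagonal part of $P_D$, and set
$$W=L^{-1/2}(P_D\odot P_{D+1})L^{-1/2}.$$
Then $L_{ii}\asymp1/d_1$, and all entries of $P_D$, $P_{D+1}$ and $W$ are $O(1/d_1)$. The matrix $W$ is the identity on the column space of $L^{1/2}X$. Its other eigenvalues are at most $1-c$.

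**Lemma 7 (factors and subspaces).** Let $B,B'\in\mathbb R^{d_1\times r}$ satisfy $\|B\|_{2,\infty}\lesssim1$ and $\sigma_r(B)\gtrsim\sqrt{d_1}$. Let $\mathsf d_2,\mathsf d_\infty$ be the distances between their column spaces.

(a) Let $\eta$ be small. If $\|B'-B\|\le\eta\sqrt{d_1}$, then $B'$ has rank $r$ and $\mathsf d_2\lesssim\eta$. If $\|B'-B\|_{2,\infty}\le\eta$, then $\mathsf d_\infty\lesssim\eta$.

(b) Suppose $\|B'\|_{2,\infty}\lesssim1$, and $B,B'$ agree on a set $\mathcal I$ of rows with $\sigma_r(B_{\mathcal I})\gtrsim\sqrt{d_1}$. Then $\|B-B'\|_{\rm F}\lesssim\sqrt{d_1}\,\mathsf d_2$ and $\|B-B'\|_{2,\infty}\lesssim\mathsf d_\infty$.

### 6.2 Proof of Theorem 1

By Lemma 2, with probability $1-O(d_1^{-10})$ every row satisfies $\hat z_i=z_i+O(\delta)$, where $z_i=f(x_i)+\zeta$. The pair $(f,\zeta)$ lies in a fixed compact set. We work on this event.

**Step 1: the shift.** Write $\psi(f(\xi)+\zeta)=T\chi(\xi)$, where $\chi$ lists the monomials of degree at most $D$. Translation acts invertibly on polynomials of weight at most $D$, so (R2) gives $\operatorname{rank}T=\rho$. By compactness, $\sigma_\rho(T)\ge c$.

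Since $X$ is spread, the matrix $\Gamma=d_1^{-1}\sum_i\psi(z_i)\psi(z_i)^\top$ has the same range as $T$, and $\lambda_\rho(\Gamma)\ge c$. The projector $\Pi$ onto $\ker\Gamma$ therefore depends only on $(f,\zeta)$, and it does so continuously. The Davis–Kahan theorem gives $\|\widehat\Pi-\Pi\|\lesssim\delta$.

The identity $\Pi\psi(f(sx_i)+\zeta)=0$ holds for all real $s$. Differentiating at $s=1$ yields
$$\Pi J(z_i)(z_i-\zeta)=0. \tag{2}$$

The kernel of $\Gamma$ consists of the coefficient vectors of the polynomials $Q(z-\zeta)$, with $Q\in I_f$ of weight at most $D$. By Lemma 3, the polynomial map $\xi\mapsto\Pi J(f(\xi)+\zeta)b$ is nonzero for every $b\ne0$. Its degree is at most $D$. Compactness and the spread condition give
$$d_1^{-1}\sum_i\|\Pi J(z_i)b\|^2\ge c\|b\|^2\quad\text{for all }b.$$
For small $\delta$, the same holds with $\widehat\Pi J(\hat z_i)$ in place of $\Pi J(z_i)$.

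By (2), the objective defining $\hat\zeta$ is $O(d_1\delta^2)$ at $\zeta$, and hence also at $\hat\zeta$. The triangle inequality gives $\|\hat\zeta-\zeta\|\lesssim\delta$. Thus
$$w_i=f(x_i)+O(\delta)\quad\text{for all }i. \tag{3}$$

**Step 2: the projectors.** Let $\phi_e$ list the monomials of weight $e$, and put $G_e=d_1^{-1}\sum_i\phi_e(f(x_i))\phi_e(f(x_i))^\top$. By (R1), compactness and the spread condition, $G_e$ has rank $h_e$ and $\lambda_{h_e}(G_e)\ge c$. Moreover,
$$d_1(P_e)_{il}=\phi_e(f(x_i))^\top G_e^{+}\phi_e(f(x_l)).$$
The same formula gives $\widehat P_e$, with $w_i$ in place of $f(x_i)$ and with the Gram matrix truncated to rank $h_e$.

By (3), the truncated matrix is within $O(\delta)$ of $G_e$. The two matrices have equal rank and nonzero eigenvalues bounded below, so their pseudoinverses differ by $O(\delta)$. Hence $\|\widehat P_e-P_e\|_\infty\lesssim\delta/d_1$. Lemma 6 now gives
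$$\widehat L_{ii}/L_{ii}=1+O(\delta),\qquad\|\widehat W-W\|_\infty\lesssim\delta/d_1 .$$

**Step 3: the eigenvectors.** Let $V$ be an orthonormal basis of the column space of $L^{1/2}X$. We have $\|\widehat W-W\|\lesssim\delta$. By Lemma 6, Weyl's inequality and Davis–Kahan, the top $r$ eigenvalues of $\widehat W$ satisfy $\widehat\Lambda=I+O(\delta)$, and $\|\widehat VR-V\|\lesssim\delta$ for some orthogonal $R$. Since $WV=V$,
$$\widehat VR-V=(\widehat W-W)\widehat V\widehat\Lambda^{-1}R+W(\widehat V\widehat\Lambda^{-1}R-V).$$
The entrywise bounds on $\widehat W-W$ and $W$ show that both terms have $\ell_{2,\infty}$ norm $O(\delta/\sqrt{d_1})$. Also $\|V\|_{2,\infty}\le\|W\|_{2,\infty}\lesssim d_1^{-1/2}$.

Apply Lemma 7(a) to $B=L^{-1/2}V$ and $B'=\widehat L^{-1/2}\widehat VR$. Since $B$ spans the column space of $X$, the theorem follows. ∎

### 6.3 Proof of Theorem 2

For (a), work to order $k=r+2$ with $t=\sqrt m/\sigma^{k}$. For (b), work to order $k=K$ with $t=11\log d_1$. In both cases, $\eta=\sigma^k\sqrt{t/m}$ is as small as we like once $C$ is large.

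Consider triples $(g,\zeta',X')$ in which $g$ has coefficients bounded by $C_0$, $\|\zeta'\|_\infty\le C_0+1$, and $\|x_i'\|\le\beta$. Define the residuals
$$\min\{1,\|\hat z_i-\zeta'-g(x_i')\|\}.$$
Minimize their average in case (a), and their maximum in case (b), over an $\eta$-net for each variable. Output an orthonormal basis of the column space of $X'$, or any basis if $X'$ is rank deficient. Given $(g,\zeta')$ the rows decouple, so the search costs $d_1(C/\eta)^{O_r(1)}$.

In case (a), $\eta=t^{-1/2}$. By Markov's inequality, with probability at least $1-2Kte^{-t}$ at most a fraction $1/t$ of the rows are bad. In case (b), all rows are good with probability $1-O(d_1^{-10})$.

On these events the true parameters have objective $O(\eta)$. The objective is Lipschitz, so the minimizer over the net also has objective $O(\eta)$. By the triangle inequality, Lemma 5 applies with $b=\zeta'-\zeta$. Since $\sigma_r(X)\gtrsim\sqrt{d_1}$, Lemma 7(a) with $B=X$ and $B'=X'H^\top$ completes the proof. ∎

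### 6.4 Proof of Theorem 3

Put
$$\tau=\min\Big\{d_1,\ \frac{n}{\sigma^{2K}d_1+\sigma^2\sqrt{d_2}}\Big\}.$$
All limits below are as $\tau\to\infty$, uniformly in $X$.

Compute the $\hat z_i$ from the first half of the columns, with $t=\sqrt\tau$. Cut the cube $[-2C_0-2,\,2C_0+2]^{2r}$ into cells of side $\tau^{-1/(8r)}$, and treat its complement as one more cell. The cell containing $\hat z_i$ assigns row $i$ to one of $M\lesssim\tau^{1/4}$ groups. Let $P$ project onto the vectors that are constant on each group.

With probability $1-o(1)$, all but a fraction $o(1)$ of the rows are good, with error $O(\tau^{-1/4})$. Good rows have $\hat z_i$ in the cube. By (S3), $f^{-1}$ is uniformly continuous on the image of the ball. Hence good rows in one group have factors within $o(1)$ of each other, and
$$\|(I-P)X\|_{\rm F}=o(\sqrt{d_1}). \tag{4}$$

For each column in the second half, let $a$ be the zero-filled column divided by $p$. Let $G$ be the average of the matrices $aa^\top$ with their diagonals deleted. Then $G$ is independent of $P$, and $\|\mathbb EG-XX^\top\|\le\beta^2$.

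Write $a=Xy+\varepsilon$. Given $y$, the entries of $\varepsilon$ are independent and centered, with variances at most $v=C\sigma^2/p$. For a symmetric $H$ with zero diagonal and $\|H\|_{\rm F}\le1$, it follows that
$$\mathbb E(a^\top Ha)^2\lesssim d_1^2+d_1v+v^2 .$$
Apply this to each pair of vectors in an orthonormal basis of the range of $P$. We obtain
$$\frac{\mathbb E\|P(G-\mathbb EG)P\|_{\rm F}^2}{d_1^2}\lesssim M^2\Big(\frac1{d_2}+\frac{\sigma^4d_2}{n^2}\Big)\lesssim\tau^{-1/2}.$$
Together with (4), this gives $\|PGP-XX^\top\|=o(d_1)$ with probability $1-o(1)$. Since $\lambda_r(XX^\top)\ge\gamma d_1$, the top $r$ eigenvectors of $PGP$ have $\mathsf d_2=o(1)$ by Davis–Kahan. ∎

## 7 Discussion

At fixed rank, under the conditions above, a sufficiently wide generic matrix reveals its column space long before its rows become linked. The noise exponents come from topology. The first $r$ cumulant forms fold the factor space onto itself, and $r+1$ forms separate almost all points. Separating every point takes $2r$ forms.

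The results have several limits.

- The constants come from compactness and may grow very quickly with $r$. We make no claim about practical performance.
- The upper bounds use a common noise law.
- For independent factors, Lemma 1(c) makes Theorems 2 and 3 available, but not Theorem 1.
- A logarithmic gap remains when the first term of each minimum is the smaller.
- The $\ell_{2,\infty}$ sample complexity over $\mathcal W_\gamma$ is not determined here.

## Appendix A. Proofs for corollaries

**Proof of Corollary 1.** The unfolding is $XY^\top$, where the rows of $Y$ are the products $x_{j_2}\odot\cdots\odot x_{j_q}$. They have norm at most $\beta^{q-1}$. Each mixed empirical moment of $Y$ is the $(q-1)$-th power of the same moment of $X$.

For a fixed mean, consider the map from the moments of $\mu$ of orders $2,\dots,K$ to the limiting tuple. It is a coordinatewise power followed by a polynomial bijection, so its image has nonempty interior. Composing it with $\Delta$ therefore gives a nonzero polynomial.

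Suppose this polynomial is nonzero at $\mu$. By the law of large numbers, with probability $1-o(1)$ the tuple of $Y$ lies in a fixed compact ball of regular tuples, and $X$ is $\gamma(\mu)$-spread. Condition on $X$ and apply Theorem 1 in the fixed design, with $\beta^{q-1}$ in place of $\beta$. ∎

**Proof of Corollary 2.** Let $R$ attain $\mathsf d_\infty$, and put $\widehat X=URU^{\star\top}X$. Its rows are $\hat x_i=x_i+O(\delta)$. The matrix $RU^{\star\top}X$ is invertible, so $S=\widehat XM\widehat X^\top$, where $M$ minimizes $\sum_i(w_{i2}-\hat x_i^\top M\hat x_i)^2$.

Since $f_2(x)=\|x\|^2$, equation (3) shows that the identity matrix has residuals $O(\delta)$. Hence the root mean square of $\hat x_i^\top(M-I)\hat x_i$ is $O(\delta)$. The spread condition bounds this quantity below by $(c-C\delta)\|M-I\|$. Thus $M=I+O(\delta)$, and the claim follows. ∎

## Appendix B. Proofs for key lemmas

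We use a standard consequence of (S1). By the Nullstellensatz, the ideal generated by any $r$ of the forms contains all forms of high degree. Induction on the degree shows that $\mathbb R[\xi]$ is a finite module over the algebra they generate. In particular, any $r$ of the forms are algebraically independent, and each $\xi_s$ is integral over $\mathbb R[f]$.

### B.1 Proof of Lemma 1

Let $\mathcal L$ be the complex vector space of all tuples, or of the diagonal tuples in (c). "General" means outside a proper algebraic subset of $\mathcal L$. Such a subset meets the real tuples in a proper real algebraic subset.

We use the following count. Suppose each point of a constructible set of dimension at most $a$ imposes at least $b$ independent linear conditions on $f$, depending algebraically on the point. The incidence set then has dimension at most $\dim\mathcal L+a-b$. By the fibre dimension theorem, for general $f$ the points whose conditions hold form a set of dimension at most $a-b$. If $a\le b$ and this set is invariant under scaling and omits the origin, it is empty. Nontrivial conditions on different $f_k$ are independent.

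*Property (S1).* A point $x\neq0$ imposes $r$ conditions on any $r$ given forms. Take $a=b=r$.

*Properties (S2) and (S3).* Consider pairs $x\ne x'$. Call an order $k$ *blind* for the pair if the coordinatewise $k$-th powers of $x$ and $x'$ agree. For every other order, $f_k(x)=f_k(x')$ is a nontrivial condition, even on diagonal forms.

Pairs with no blind order form a set of dimension $2r$, and every order imposes a condition. Pairs with a blind order form a set of dimension at most $r$. Two consecutive orders cannot both be blind, since this forces $x=x'$. Such a pair therefore imposes at least $r$ conditions in all, and at least one among the orders $2,\dots,r+2$. Both sets of pairs are invariant under scaling.

Using all $2r$ orders, the count gives (S3). Using the orders $2,\dots,r+2$, it shows that the colliding pairs form a set of dimension at most $r-1$. So a general point is alone in its fibre under $(f_2,\dots,f_{r+2})$. In characteristic zero, such a map is birational onto its image [20, Proposition 7.16]. Thus $\xi_sQ(f)=P(f)$ for some $P,Q$ with $Q(f)\ne0$. For real $f$, taking real or imaginary parts gives real $P,Q$. This proves (S2), and hence (c).

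*Regularity.* Now let $\mathcal L$ be the space of all tuples. For $x,v\neq0$, each equation $\nabla f_k(x)\cdot v=0$ is a nontrivial condition. With $a=b=2r$, a general $f$ has injective differential away from the origin.

Fix $f^0$ with this property and with (S1) and (S3). The map $f^0:\mathbb C^r\setminus\{0\}\to\mathbb C^{2r}\setminus\{0\}$ is finite and injective, with injective differential. It is therefore a closed embedding [20, Theorem 14.9]. So $\mathbb C[\xi]/\mathbb C[f^0]$ is a finitely generated graded $\mathbb C[z]$-module supported at the origin. It has finite dimension and vanishes in all large degrees. Hence $f^0$ satisfies (R1) for all large $D$.

Choose such a $D\ge K$ with
$$\binom{\lfloor D/K\rfloor+r+1}{r+1}>\binom{D+r}{r}.$$
Then the monomials of weight at most $D$ in any $r+1$ variables outnumber the monomials of degree at most $D$ in $\xi$. This gives (a).

Let $\rho$ be the largest value of the dimension in (R2). Each of (R1) and (R2) says that matrices polynomial in $f$ have maximal rank, so each defines a nonempty Zariski-open set. Condition (S1) is open by compactness of the complex unit sphere. This gives (b). ∎

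### B.2 Proof of Lemma 2

Fix $i$ and put $B_j=(A^\star_{ij}+N_{ij})/\sigma$. Then $\mathbb EB_j^{2l}\le C$ for $l\le K$. Clipping $B_j^l$ at $\sqrt{m/t}$ changes its mean by at most $C\sqrt{t/m}$.

The masked, clipped terms are independent over $j$, bounded by $\sqrt{m/t}$, and have total variance $O(m)$. By Bernstein's inequality, their sum is within $C\sqrt{mt}$ of its mean with probability at least $1-2e^{-t}$. Call the row good if this holds for all $l\le k$.

For a good row, $\widehat M_{il}/\sigma^l$ is within $C\sqrt{t/m}$ of the $l$-th moment of $(\langle x_i,y\rangle+N)/\sigma$. Cumulants are weighted-homogeneous polynomials in the moments, and are Lipschitz on bounded sets. So the estimated $l$-th cumulant is within $C\sigma^l\sqrt{t/m}\le C\eta$ of $f_l(x_i)+\kappa_l(N)$, where $\kappa_l(N)$ is the noise cumulant.

If most rows are good, each median lies between two good values. It is then within $C_0+1$ of $\kappa_l(N)$. Take $\zeta_l$ to be $\kappa_l(N)$ minus this median. ∎

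### B.3 Proof of Lemma 3

Fix an index $l$, and choose $r+1$ of the forms, including $f_l$. Let $Q$ be a nonzero weighted-homogeneous relation among them of least weight. By Lemma 1(a), this weight is at most $D$.

The other $r$ forms are algebraically independent, so $\partial_lQ\neq0$. By minimality, $\partial_lQ\notin I_f$. The derivatives $\partial_jQ$ have distinct weights, and $I_f$ is homogeneous. The hypothesis therefore gives $b_l\,\partial_lQ\in I_f$, so $b_l=0$. ∎

### B.4 Proof of Lemma 4

Let $I'=\{Q(z-b):Q\in I_g\}$. For $Q\in I_g$, the polynomial $Q(f(\xi)-b)$ vanishes on a set of positive measure, and hence identically. So $I'\subseteq I_f$.

Both ideals are prime. The quotient by $I_f$ has dimension $r$. The quotient by $I'$ is isomorphic to $\mathbb R[g]$, which has dimension at most $r$. Therefore $I'=I_f$.

The operator $\sum_l l z_l\partial_l$ preserves $I_f$, and $\sum_l l(z_l-b_l)\partial_l$ preserves $I'$. Their difference preserves $I_f$, so $b=0$ by Lemma 3.

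Now $I_f=I_g$, so $f_l\mapsto g_l$ defines an isomorphism $\iota:\mathbb R[f]\to\mathbb R[g]$. By (S2), it extends to a field embedding of $\mathbb R(\xi)$ into itself. Put $h_s=\iota(\xi_s)$. Since $\xi_s$ is integral over $\mathbb R[f]$, the rational function $h_s$ is integral over $\mathbb R[g]\subseteq\mathbb R[\xi]$. A polynomial ring is integrally closed, so $h_s$ is a polynomial.

Write $\xi_sQ(f)=P(f)$ with $Q(f)\neq0$. Passing to a homogeneous component, we may take $P$ and $Q$ weighted-homogeneous, with weights differing by one. Then $h_s=P(g)/Q(g)$ is homogeneous of degree one, and hence linear. Finally, $g_l=\iota(f_l)=f_l(h_1,\dots,h_r)$. ∎

### B.5 Proof of Lemma 5

Suppose there is a sequence of counterexamples with $\eta\to0$. Pass to a subsequence along which $g$, $b$ and the empirical law of the pairs $(x_i,x_i')$ converge. Denote the limits by $g,b,\pi$.

The first marginal of $\pi$ is $\mu$, and $f(x)=b+g(x')$ holds $\pi$-almost surely. Lemma 4 gives $b=0$ and $g=f\circ H$.

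(a) By (S2), every $x$ outside a Lebesgue null set is the only point of its fibre under $f$. Hence $x=Hx'$ holds $\pi$-almost surely. Weak convergence gives $d_1^{-1}\sum_i\|x_i-Hx_i'\|^2\to0$, a contradiction.

(b) Each counterexample has a row with $\|x_i-Hx_i'\|>\epsilon$. A limit point $(x,x')$ of these pairs satisfies $f(x)=f(Hx')$ and $x\ne Hx'$. This contradicts (S3). ∎

### B.6 Proof of Lemma 6

For $e\in\{D,D+1\}$, let $\chi_e$ list the monomials of degree $e$. By the spread condition, $\sum_i\chi_e(x_i)\chi_e(x_i)^\top$ has all eigenvalues of order $d_1$. Also $\|\chi_e\|\asymp1$ on $\mathcal S$. The entrywise claims follow.

For $u\in\mathbb R^{d_1}$ and $v=L^{1/2}u$, expanding the trace gives
$$\mathcal E(u):=\|(I-P_{D+1})\operatorname{diag}(u)P_D\|_{\rm F}^2=u^\top(L-P_D\odot P_{D+1})u=v^\top(I-W)v .$$
Thus $W\preceq I$. A linear form times a form of degree $D$ has degree $D+1$, so $\mathcal E(X\lambda)=0$ for all $\lambda\in\mathbb R^r$. Hence $W$ fixes $L^{1/2}X\lambda$.

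Now take any $u$, and write $|\cdot|=\|\cdot\|/\sqrt{d_1}$. The vector $\xi_s^D(X)$ has bounded entries and lies in the range of $P_D$. So there is a form $q_s$ of degree $D+1$ with
$$|u\odot\xi_s^D(X)-q_s(X)|\lesssim\sqrt{\mathcal E(u)}. \tag{5}$$
Multiply the vector in (5) by $\xi_l^D(X)$, exchange $s$ and $l$, and subtract. The terms involving $u$ cancel. The spread condition in degree $2D+1$ then gives
$$\|\xi_l^Dq_s-\xi_s^Dq_l\|\lesssim\sqrt{\mathcal E(u)}.$$

The linear map $(q_s)_s\mapsto(\xi_l^Dq_s-\xi_s^Dq_l)_{s,l}$ depends only on $r$. Its kernel consists of the lists $(\xi_s^D\langle\lambda,\xi\rangle)_s$. This follows from unique factorization when $r\ge2$, and is immediate when $r=1$. So there is $\lambda$ with $\|q_s-\xi_s^D\langle\lambda,\xi\rangle\|\lesssim\sqrt{\mathcal E(u)}$ for all $s$.

Substitute this into (5), square, and sum over $s$. Since $\sum_s\xi_s^{2D}\ge c$ on $\mathcal S$, we obtain $|u-X\lambda|^2\lesssim\mathcal E(u)$. If $v$ is orthogonal to the columns of $L^{1/2}X$, then
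$$\|v\|^2\le\|L^{1/2}(u-X\lambda)\|^2\lesssim v^\top(I-W)v .$$
This is the claimed gap. ∎

### B.7 Proof of Lemma 7

(a) Under either hypothesis, $B'^\top B'/d_1=B^\top B/d_1+O(\eta)$. The inverse square root is Lipschitz on positive definite matrices with spectrum bounded away from zero. Comparing the bases $B(B^\top B)^{-1/2}$ and $B'(B'^\top B')^{-1/2}$ gives both bounds.

(b) Let $U,U'$ be orthonormal bases of the two column spaces. Write $B'=U'T$, so that $\|T\|\lesssim\sqrt{d_1}$. For an orthogonal $R$, put $E=(UR-U')T$. Then $E=BH-B'$ for some $H$.

On the common rows, $E_{\mathcal I}=B_{\mathcal I}(H-I)$. Hence $\|H-I\|\lesssim\|E\|/\sqrt{d_1}\le\|E\|_{2,\infty}$. Both claims now follow from $B-B'=E-B(H-I)$, on minimizing over $R$. ∎

## Appendix C. Proofs for lower bounds

### C.1 An information bound

Let $\mathbb P_X$ be the law of the mask and the observed values. Let $\mathbb P_X^\otimes$ be the law with the same single-location marginals and independent locations.

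**Lemma 8.** (a) Suppose $X$ and $X'$ differ in one row, where they equal $x$ and $x'$. Suppose $\langle x,y\rangle$ and $\langle x',y\rangle$ have the same moments of all orders below $k$, where $k\le K$. Then
$$\mathsf{KL}(\mathbb P_X\|\mathbb P_{X'})\lesssim\frac{n}{\sigma^{2k}d_1}+\frac{n^2}{\sigma^4d_1d_2}.$$

(b) For every $X$, $\mathsf{KL}(\mathbb P_X\|\mathbb P_X^\otimes)\lesssim n^2/(\sigma^4d_2)$.

*Proof.* Fix one column, with factor $y$, and fix a row. Let $Z$ be the data of this column in any set of other rows, and let $\nu_Z$ be the posterior law of $y$. Comparing the law of $Z$ given $y$ with the law of pure noise gives $I(y;Z)\le pd_1\beta^4/(2\sigma^2)$. By Pinsker's inequality,
$$\mathbb E\,\mathsf{TV}(\nu_Z,\nu)^2\lesssim pd_1/\sigma^2. \tag{6}$$

Put $e_u(a)=\exp(ua-a^2/2)$. Relative to $\mathcal N(0,1)$, the variable $(\langle x,y\rangle+N)/\sigma$ has density
$$R_x(u)=\int e_u(\langle x,y\rangle/\sigma)\,d\nu(y).$$
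Its conditional density $R_x^Z$ is the same integral against $\nu_Z$.

For $|a|\le\beta^2$, the function $1/e_u$ and the derivatives of $e_u$ up to order $K$ are bounded by $Ce^{C|u|}$. Integrating $e_u-1$ against $\nu_Z-\nu$ gives
$$|R_x^Z-R_x|\le Ce^{C|u|}\sigma^{-1}\mathsf{TV}(\nu_Z,\nu).$$
Taylor expansion at $a=0$, together with the matching moments, gives
$$|R_x-R_{x'}|\le Ce^{C|u|}\sigma^{-k}.$$
All these densities are at least $e^{-C|u|}/C$. Bounding $\mathsf{KL}$ by $\chi^2$ and using (6), we get
$$\mathbb E\,\mathsf{KL}(R_x^Z\|R_{x'}^Z)\lesssim\sigma^{-2k}+pd_1\sigma^{-4},\qquad\mathbb E\,\mathsf{KL}(R_x^Z\|R_x)\lesssim pd_1\sigma^{-4}.$$

For (a), let $Z$ consist of all the other rows. Its law is the same under $X$ and $X'$, so the chain rule multiplies the first bound by $pd_2$. For (b), reveal the rows of each column one at a time. The chain rule multiplies the second bound by $pd_1d_2$. ∎

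### C.2 Proof of Theorem 4

**An antipodal pair.** The $r-1$ functions $x\mapsto\mathbb E\langle x,y\rangle^k$, for $k=3,5,\dots,2r-1$, are odd. By the Borsuk–Ulam theorem they have a common zero $x_0$ on the unit sphere. For $r=1$, take $x_0=1$. Since $\nu$ is centered, $\langle x_0,y\rangle$ and $\langle-x_0,y\rangle$ share all moments of order below $K$.

**Parts (b) and (c).** Let $M=\lceil\sqrt{d_1}\rceil$. Let $X^0$ have its first $M$ rows equal to $x_0$. Choose its other rows in $\mathcal S$, with empirical law within $1/(2\log d_1)$ of $\mu$. For $l\le M$, obtain $X^l$ by changing row $l$ to a point $x'\in\mathcal S$.

For large $d_1$, all these matrices lie in $\mathcal X_\mu$. By Lemma 7(b), their column spaces are pairwise at $\mathsf d_\infty$-distance at least $c\|x'-x_0\|$.

For (b), take $x'=-x_0$. Lemma 8(a) with $k=K$ gives $\mathsf{KL}(\mathbb P_{X^l}\|\mathbb P_{X^0})\le\frac14\log M$, provided the constant in the theorem is small.

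For (c), take $x'=(1+\theta)x_0$ with $\theta=c'\min\{1,\sigma\sqrt{\log d_1/m}\}$ and $c'$ small. Revealing $Y$ bounds the same divergence by $m\theta^2/(2\sigma^2)\le\frac14\log M$.

In both cases, Fano's inequality shows that any guess of a uniformly chosen $l$ fails with probability at least $1/2$. The separation of the column spaces gives the claims.

**A positive-measure family of pairs.** Let $F=(f_2,\dots,f_{r+1})$, where $f_2(x)=\|x\|^2$. We claim that there are open sets $B_0,B_1\subset\mathcal S$ at positive distance, and a diffeomorphism $\Phi:B_0\to B_1$, with $F\circ\Phi=F$. For $r=1$, take $\Phi(x)=-x$. Let $r\ge2$.

Suppose first that the Jacobian determinant of $F$ vanishes identically. On some open subset of $\mathcal S$, the constant rank theorem gives coordinates in which $F$ does not depend on the last coordinate. Translate along that coordinate.

Otherwise, Sard's theorem gives a regular value $F(x)$ with $x$ interior to $\mathcal S$. Restrict $(f_3,\dots,f_{r+1})$ to the sphere of radius $\|x\|$. This map into $\mathbb R^{r-1}$ is not onto, so its degree mod 2 is zero [21, §4]. Hence the regular value has a second preimage on the same sphere. The inverse function theorem at the two preimages gives $\Phi$.

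After shrinking $B_0$, we may assume that $\Phi$ and $\Phi^{-1}$ have bounded derivatives.

**Parts (a) and (d).** For (a), let $a^0$ be uniform on $B_0$ and put $a^1=\Phi(a^0)$. The projections of $y$ along these two points share all moments below order $k=r+2$. Both points have bounded densities. So, for a small $\alpha>0$ and some law $\mu'$ with a density,
$$\mu=\tfrac\alpha2\big(\mathrm{Law}(a^0)+\mathrm{Law}(a^1)\big)+(1-\alpha)\mu'.$$
For (d), take $(a^0,a^1)=(x_0,-x_0)$, $k=K$ and $\alpha=1/2$, and let $\mu'$ be uniform on the unit sphere.

Let $M=\lceil\alpha d_1\rceil$. For $i\le M$, draw independent pairs $(a_i^0,a_i^1)$ and fair bits $\omega_i$, and set $x_i=a_i^{\omega_i}$. Draw the other rows independently from $\mu'$. Empirical laws on a bounded set converge at a polynomial rate in Wasserstein distance. So, with probability $1-o(1)$, $X$ lies in the stated class and its last $d_1-M$ rows have least singular value of order $\sqrt{d_1}$.

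Reveal the pairs and the last $d_1-M$ rows. By Lemma 8(a) and Pinsker's inequality, flipping one bit changes the law of the data by at most $1/2$ in total variation. Every decoder of $\omega$ therefore makes at least $M/4$ errors in expectation.

Given an estimator $U$, decode $\omega$ by choosing the nearest candidate subspace in $\mathsf d_2$. On the event above, if $\mathsf d_2(U,U^\star)<\eta$, Lemma 7(b) bounds the number of errors by $C\eta^2d_1$. This is at most $M/100$ for a small constant $\eta$. Hence
$$\mathbb P\big(\mathsf d_2(U,U^\star)\ge\eta\big)\ge\tfrac14-\tfrac1{100}-o(1).$$
So some $X$ in the class has failure probability at least $1/5$. ∎

### C.3 Proof of Theorem 5

We construct centered separating laws $\nu,\nu'$ with two properties:

- they have the same coordinate marginals;
- $\langle e_1+e_2,y\rangle$ under $\nu$ has the same law as $\langle e_1-e_2,y\rangle$ under $\nu'$.

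Let $\mathcal A$ be the affine space of pairs of *signed* measures on $\{-\ell,\dots,\ell\}^r$, of mass one and mean zero, with these two properties. Cumulants are polynomials in moments, so $\Delta$ is a polynomial function of such a measure.

By interpolation on a grid, there is a finitely supported signed measure $\lambda$ on $\mathbb Z^r$ with mass one, mean zero and $\Delta(\lambda)\neq0$. The difference of its projections along $e_1+e_2$ and $e_1-e_2$ has mass zero and mean zero. It is therefore a finite combination of the second differences $\delta_{j-1}-2\delta_j+\delta_{j+1}$ of point masses.

The measure
$$\delta_v-\delta_{v+e_1}-\delta_{v+e_2}+\delta_{v+e_1+e_2}$$
has zero coordinate marginals. Its projection along either of $e_1\pm e_2$ is a second difference up to sign, at a location we can choose through $v$. Adding multiples of these measures to $\lambda$ shows that, for large $\ell$, $\mathcal A$ contains a pair $(\lambda,\cdot)$ and a pair $(\cdot,\lambda)$.

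Hence $\Delta(\nu)\Delta(\nu')$ is a nonzero polynomial on $\mathcal A$. The pair of uniform laws lies in $\mathcal A$. So some nearby pair consists of positive, separating laws.

Let $X$ have rows $e_1,\dots,e_r,e_1+e_2$ in nearly equal numbers. Obtain $X'$ by replacing $e_1+e_2$ with $e_1-e_2$. By Lemma 7(b), their column spaces are at $\mathsf d_2$-distance at least a constant. Whiten each law and transform its left factors accordingly. This leaves the data unchanged and places both models in the random design with class $\mathcal W_\gamma$, for suitable $\beta,\gamma$.

By construction, the two models have the same single-location marginals, and hence the same product law. By Lemma 8(b) and Pinsker's inequality, each is within $1/4$ of that law in total variation when $n\le c\sigma^2\sqrt{d_2}$. Every test between them then errs with probability at least $1/4$ under one of the two. ∎

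## References

1. C. Cai, G. Li, Y. Chi, H. V. Poor, Y. Chen. Subspace estimation from unbalanced and incomplete data matrices: $\ell_{2,\infty}$ statistical guarantees. *Ann. Statist.*, 2021. arXiv:1910.04267.
2. L. Florescu, W. Perkins. Spectral thresholds in the bipartite stochastic block model. *COLT*, 2016.
3. A. Montanari, N. Sun. Spectral algorithms for tensor completion. *Comm. Pure Appl. Math.*, 2018.
4. A. Zhang, T. T. Cai, Y. Wu. Heteroskedastic PCA: algorithm, optimality, and applications. *Ann. Statist.*, 2022.
5. Y. Yan, Y. Chen, J. Fan. Inference for heteroskedastic PCA with missing data. arXiv:2107.12365.
6. L. Stephan, Y. Zhu. A non-backtracking method for long matrix and tensor completion. *COLT*, 2024.
7. S. Cao, P. Liang, G. Valiant. One-sided matrix completion from two observations per row. *ICML*, 2023.
8. H. R. Zhang, Z. Zhang, H. L. Nguyen, G. Lan. One-sided matrix completion from ultra-sparse samples. arXiv:2601.12213.
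9. B. Barak, A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. *COLT*, 2016.
10. C. L. Yu, X. Xi. Tensor completion with nearly linear samples given weak side information. *Proc. ACM Meas. Anal. Comput. Syst.*, 2022.
11. S. Basu, Y. Bresler. Uniqueness of tomography with unknown view angles. *IEEE Trans. Image Process.*, 2000.
12. L. Lamberg, L. Ylinen. Two-dimensional tomography with unknown view angles. *Inverse Probl. Imaging*, 2007.
13. M. Azadkia, F. Balabdaoui. Linear regression with unmatched data: a deconvolution perspective. *J. Mach. Learn. Res.*, 2024.
14. F. Balabdaoui, M. Slawski, J. Steffani. Identifiability in unlinked linear regression: some results and open problems. arXiv:2507.14986.
15. N. Sturma, C. Squires, M. Drton, C. Uhler. Unpaired multi-domain causal representation learning. *NeurIPS*, 2023.
16. A. S. Bandeira, J. Niles-Weed, P. Rigollet. Optimal rates of estimation for multi-reference alignment. *Math. Stat. Learn.* 2.
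17. Y. Wu, P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*, 2020.
18. K. Khuri-Makdisi. Linear algebra algorithms for divisors on an algebraic curve. *Math. Comp.*, 2004.
19. R. Balan, P. Casazza, D. Edidin. On signal reconstruction without phase. *Appl. Comput. Harmon. Anal.*, 2006.
20. J. Harris. *Algebraic Geometry: A First Course*. Springer, 1992.
21. J. Milnor. *Topology from the Differentiable Viewpoint*. University Press of Virginia, 1965.
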